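# Attainability and Optimality of Equalized Odds in Additive Noise Regression: A Smoothness Threshold and the Exact Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Equalized Odds asks that a prediction be independent of a protected feature given the true target. For a continuous target, Tang and Zhang (2022) state that some non-trivial stochastic predictor always meets this criterion, but they give no guarantee on its accuracy. We study existence and accuracy in additive noise models $Y=m(A,X)+\sigma E$, where $m$ may be nonlinear and the protected feature $A$ is arbitrary. For a class of noises that includes the Gaussian, Laplace, logistic and gamma laws, and under tail and smoothness conditions on the features, we construct an exactly fair predictor whose error is independent of $(A,Y)$. For noises with a Gaussian component and for tempered stable noises, the smoothness condition is also necessary in the linear model. The unconditional statement is therefore false. We then determine the price of fairness as $\sigma\to0$. The smallest excess risk over all exactly fair predictors is $\mathcal C\sigma^3+o(\sigma^3)$, where $\mathcal C$ is explicit in the Lévy measure of the noise and the score functions of the groups. The constant vanishes only for Gaussian noise, whose price is of order $\sigma^4$.

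## 1 Introduction

Predictions of continuous quantities, such as costs, grades and incomes, inform many decisions about people. Two standard criteria describe when such predictions are fair. *Demographic Parity* makes the prediction independent of the protected feature. *Equalized Odds* (Hardt et al., 2016) imposes this independence conditionally on the target.

For Demographic Parity, the price of fairness in regression is given by a Wasserstein barycenter problem (Chzhen et al., 2020; Le Gouic et al., 2020). For Equalized Odds, optimal classifiers are well understood (Hardt et al., 2016; Wang et al., 2023). In regression, training procedures impose the criterion approximately (Mary et al., 2019; Romano et al., 2020). The exact constructions that we know of assume Gaussian data (Woodworth et al., 2017; Ritov et al., 2017; del Barrio et al., 2020), or features that already satisfy the criterion (Xu, 2026).

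Tang and Zhang (2022) asked what can be attained beyond these cases. Their Theorem 1 rules out linear predictors in a linear non-Gaussian model. Their Theorem 3 states that, under mild dependence assumptions, some stochastic predictor satisfies Equalized Odds without being independent of its inputs. That statement supplies no predictor, and does not promise any information about the target. They also point out the difficulty of obtaining accuracy bounds outside binary classification. We make three contributions for additive noise models.

- We construct an explicit fair predictor of the form "target minus independent centered error", for discrete or continuous protected features (Theorem 2).
- We show that its smoothness assumption is sharp. In the linear model, below the threshold, no non-trivial predictor is fair, whether linear, nonlinear or stochastic (Theorem 1 and Corollary 3).
- We find the small-noise price of Equalized Odds with its exact constant. The lower bound covers every predictor and every noise of finite variance (Theorem 4). An explicit predictor matches it for a broad class of noises (Theorem 5).

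## 2 Preliminaries

This section fixes the model and the conditions on the noise and the features. The proofs of the theorems are in Appendix A.

### 2.1 Equalized Odds and Its Price

The protected feature $A$ and the other features $X$ take values in standard Borel spaces. The target is

$$Y=M+\sigma E,\qquad M=m(A,X),\qquad E\perp\!\!\!\perp(A,X),\qquad \mathbb EE=0,\quad \mathbb EE^2=1, \tag{1}$$

with $\sigma>0$. Given $A=a$, the Bayes prediction $M$ has a positive density $p_a$.

A *predictor* $\widetilde Y$ is a measurable real function of $(A,X)$ and an independent random seed. It is *fair* if $\widetilde Y\perp\!\!\!\perp A\mid Y$. Following Tang and Zhang, it is *trivial* if it is independent of $(A,X)$. A trivial predictor is also independent of $Y$.

Since $\mathbb E(\widetilde Y-Y)^2=\sigma^2+\mathbb E(\widetilde Y-M)^2$, the *price of Equalized Odds* is

$$\Delta(\sigma):=\inf\{\mathbb E(\widetilde Y-M)^2:\ \widetilde Y\text{ is fair}\}.$$

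The laws of $(A,X,M)$ and $E$ stay fixed when $\sigma$ varies.

### 2.2 Conditions on the Noise

Write $\hat\nu(t)=\int e^{itx}\nu(dx)$ and $\varphi(t)=\mathbb Ee^{itE}$. If $\varphi$ has no real zero, let $\psi$ be its continuous logarithm with $\psi(0)=0$.

**Definition (Regular noise).** The noise is *$\theta$-regular*, for $\theta>0$, if $\varphi=e^\psi$ with

$$\psi(t)=\int\frac{e^{itx}-1-itx}{x^2}\,\gamma(dx),\qquad \int e^{\theta|x|}\,|\gamma|(dx)<\infty, \tag{2}$$

for a signed measure $\gamma$. The integrand equals $-t^2/2$ at $x=0$. The noise is *regular* if this holds for some $\theta$. We classify regular noises by the following conditions as $t\to\infty$.

- The noise has *order* $\beta\in[0,1]$ if $\int\min(t,|x|^{-1})\,|\gamma|(dx)=O(t^\beta)$.
- It has *exact order* $\beta>0$ if, in addition, $\operatorname{Re}\psi'(t)\le-ct^\beta$ for some $c>0$ and all large $t$.
- It is *logarithmic* if $\int\min(t|x|^{-1},x^{-2})\,|\gamma|(dx)=O(\log t)$.

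For $\gamma\ge0$, Equation (2) is Kolmogorov's representation, with Gaussian variance $\gamma(\{0\})$ and Lévy measure $x^{-2}\gamma(dx)$. Thus every standardized infinitely divisible law with an exponential moment is regular. Signed $\gamma$ give quasi-infinitely divisible laws (Lindner et al., 2018).

Every regular noise has order $1$. The following examples use $\operatorname{Re}\psi'(t)=-\int x^{-1}\sin(tx)\,\gamma(dx)$.

| Noise | Order |
|---|---|
| Laplace, gamma, Poisson | $0$, and logarithmic |
| Logistic, Gumbel | every $\beta>0$ |
| Tempered stable, $\gamma(dx)=c_1\lvert x\rvert^{-\beta}e^{-c_2\lvert x\rvert}dx$, $0<\beta<1$ | exactly $\beta$ |
| Gaussian, or any regular noise with $\gamma(\{0\})>0$ | exactly $1$ |

### 2.3 Conditions on the Features

The constants below do not depend on $a$, $u$ or $x$.

- **(T)** $p_a(u+x)\le Ke^{\ell|x|}p_a(u)$.
- **(G$_\beta$)** $p_a$ is smooth and $|p_a^{(j)}|\le B^j(j!)^{1/\beta}p_a$ for all $j\ge1$. Condition (G$_0$) requires nothing.
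- **(S$_k$)** $p_a\in C^k$ and $|p_a^{(j)}|\le B_jp_a$ for all integers $1\le j\le k$. We allow $k=\infty$.

Condition (T) concerns the tails and permits discontinuities. It follows from (S$_1$), with $K=1$ and $\ell=B_1$. Condition (G$_\beta$) is Gevrey smoothness, and (G$_1$) is uniform analyticity.

All these conditions hold for a logistic or a fixed Student $t$ density with arbitrary group locations and with scales bounded below. They also hold for arbitrary mixtures of such densities.

## 3 Attainability in Regression

We first identify an obstruction in the linear model. We then show, in the general model (1), that fairness is attainable once this obstruction is removed.

### 3.1 Unattainability for All Predictors in the Linear Model

Suppose that

$$M=\mu A+U,\qquad U\perp\!\!\!\perp A,\qquad \mu\ne0, \tag{3}$$

where $A$ has a positive density on $\mathbb R$, $U$ has density $p$, and $X$ is a function of $(A,U)$. The linear model of Tang and Zhang has this form when $A$ has a positive density. In their notation, $\mu=qc+bd$ and $U=cE_X$.

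**Theorem 1 (Smoothness Is Necessary for Equalized Odds).** *In model (3), let $p$ satisfy* (T). *Let the noise be $\theta$-regular with $\theta>\sigma\ell$, and of exact order $\beta\in(0,1]$. If a non-trivial fair predictor exists, then $p$ has a version that satisfies* (G$_\beta$).

For example, let $Y=A+X+E$ with independent summands, where $A$ and $E$ are Gaussian and $X$ is Laplace. All variables are continuous and $p_{X|AY}$ is bounded. The target depends on $A$, on $X$, and on $X$ given $A$. So the hypotheses of Theorem 3 of Tang and Zhang hold. Yet every fair predictor is trivial, because the Laplace density is not smooth. A valid attainability theorem therefore needs further assumptions.

### 3.2 Attainability with an Independent Error

**Theorem 2 (Attainability of Equalized Odds with an Independent Error).** *In model (1), assume* (T). *Let the noise be $\theta$-regular with $\theta>\sigma\ell$, and of order $\beta\in[0,1]$. Assume* (G$_\beta$). *Then there is a predictor, using only $(A,M)$ and a random seed, such that*

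$$\widetilde Y=Y-N,\qquad N\perp\!\!\!\perp(A,Y),\qquad \mathbb EN=0,\qquad \mathbb EN^2<\infty .$$

*In particular, $\widetilde Y$ is fair and non-trivial, and $\mathbb E[\widetilde Y\mid A,Y]=Y$.*

The predictor is given by the series (7) in the appendix. It never observes $Y$, but it behaves like a noisy copy of $Y$, with one error law for all groups and all target values. For Laplace or gamma noise it needs no smoothness at all. Theorems 1 and 2 together give a threshold.

**Corollary 3 (Necessary and Sufficient Condition for Attainability).** *In the setting of Theorem 1, the following are equivalent:*

1. *a non-trivial fair predictor exists;*
2. *a fair predictor with the properties in Theorem 2 exists;*
3. *$p$ has a version that satisfies* (G$_\beta$).

## 4 Optimality of Performance among Fair Regressors

We now ask how accurate a fair predictor can be. Throughout this section we assume (S$_2$). We also assume that $A$ and $M$ are dependent, since otherwise $M$ is already fair.

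### 4.1 A Lower Bound for Every Noise

Let $\rho_a=p_a'/p_a$ be the score of group $a$. Let $\underline\rho(u)$ and $\overline\rho(u)$ be the essential infimum and supremum of $\rho_a(u)$ over $a\sim P_A$. Define

$$\Gamma_+=\mathbb E[\rho_A(M)-\underline\rho(M)],\qquad \Gamma_-=\mathbb E[\overline\rho(M)-\rho_A(M)].$$

Both are positive. If either were zero, almost all groups would share one score, and hence one density.

We say that the noise has a *third-cumulant measure* $\tau$ if $\varphi$ has no real zero and $i\psi'''=\hat\tau$, as distributions, for a finite signed measure $\tau$. A regular noise has $\tau(dx)=x\,\gamma(dx)$, which is $x^3$ times its Lévy measure. With $\tau=\tau^+-\tau^-$ the Jordan decomposition, put

$$\mathcal C:=\tau^+(\mathbb R)\,\Gamma_++\tau^-(\mathbb R)\,\Gamma_- . \tag{4}$$

Then $\mathcal C=0$ exactly when $\psi$ is quadratic, that is, when $E$ is Gaussian.

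**Theorem 4 (Lower Bound on the Price of Equalized Odds).** *Let $E$ be any noise of mean $0$ and variance $1$. As $\sigma\to0$:*

1. *$\liminf\Delta(\sigma)/\sigma^4>0$.*
2. *If $E$ has a third-cumulant measure, then $\liminf\Delta(\sigma)/\sigma^3\ge\mathcal C$.*
3. *If it has none, then $\Delta(\sigma)/\sigma^3\to\infty$.*
4. *If $\varphi$ has a simple real zero, as it does for uniform noise, then $\liminf\Delta(\sigma)/\sigma^2>0$.*

### 4.2 The Exact Price

**Theorem 5 (Exact Price of Equalized Odds).** *Suppose that the noise is regular and* (G$_1$) *holds, or that the noise is logarithmic and* (S$_\infty$) *holds. Then for all small $\sigma$ there is an exactly fair predictor with excess risk at most $\mathcal C\sigma^3+O(\sigma^{10/3})$. Consequently,*

$$\lim_{\sigma\to0}\frac{\Delta(\sigma)}{\sigma^3}=\mathcal C .$$

*For Gaussian noise under* (G$_1$), *$\Delta(\sigma)$ is of exact order $\sigma^4$.*

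The Bayes risk is $\sigma^2$, so exact fairness increases the risk by the factor $1+\mathcal C\sigma+o(\sigma)$. For uniform noise, Theorem 4 shows that this factor stays bounded away from $1$.

The intuition for (4) is as follows. Given $Y=y$, the noise in group $a$ is tilted by roughly $e^{-\sigma\rho_a(y)x}$. Tilting a Gaussian law only shifts it, and a shift is cheap to undo. Tilting also changes the intensity of jumps. A predictor can add jumps but cannot remove them, so each group must be raised to the largest intensity present.

For Laplace noise, $\gamma(dx)=|x|e^{-\sqrt2|x|}dx$ and $\tau^\pm(\mathbb R)=1/\sqrt2$. Hence

$$\Delta(\sigma)\sim\frac{\sigma^3}{\sqrt2}\;\mathbb E[\overline\rho(M)-\underline\rho(M)].$$

If moreover (3) holds and $U$ is logistic with scale $s$, then $\overline\rho-\underline\rho=2/s$ and $\Delta(\sigma)\sim\sqrt2\,\sigma^3/s$.

## 5 Further Discussions

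### 5.1 Relation to Previous Theoretical Results

The proof of Theorem 3 of Tang and Zhang (2022) ends by dividing a solution of the fairness constraints by a normalizing factor that depends on $(a,x)$. This step does not preserve the constraints, and Section 3.1 shows that the statement itself fails. Our Theorem 2 has additional hypotheses and a stronger conclusion. Their Theorem 1 singles out Gaussian noise for linear predictors in linear models. Theorems 4 and 5 show that Gaussian noise is also exceptional for all predictors in nonlinear models, now through the order of the price.

Woodworth et al. (2017) show that the optimal fair predictor is linear for jointly Gaussian data. Del Barrio et al. (2020) compute it in a Gaussian linear model. The construction closest to ours is that of Ritov et al. (2017, Lemma 3.3), who add Gaussian noise to equalize two groups whose scores are conditionally Gaussian. The idea of degrading the better-served groups appears there and in Hardt et al. (2016). Xu (2026) proves concavity of a mutual information frontier, and identifies its exactly fair endpoint when $X\perp\!\!\!\perp A\mid Y$ and an overlap condition holds. To our knowledge, neither the smoothness threshold nor formula (4) has appeared before.

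Two of our tools are classical. Band-limited kernels come from deconvolution (Stefanski and Carroll, 1990). Detecting smoothness through Gaussian-windowed Fourier transforms is standard in time-frequency analysis (Gröchenig and Zimmermann, 2004).

### 5.2 Deterministic Prediction

Suppose that the law of $X$ given $(A,M)$ is almost surely atomless. Embed the range of $X$ in $\mathbb R$ and evaluate the conditional distribution function at $X$. This familiar transform yields a uniform variable that is independent of $(A,M,E)$, and it can serve as the seed. In this case deterministic functions of $(A,X)$ attain Theorems 2 and 5.

### 5.3 Limitations and Potential Social Impact

Our results concern known distributions and additive noise. Condition (T) excludes Bayes predictions with Gaussian tails or bounded support. We do not identify the constant of the $\sigma^4$ term for Gaussian noise, and we give no upper bound for noises that are not regular.

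A small price need not be shared evenly. For regular non-Gaussian noise, the limit (10) in the appendix shows that every asymptotically optimal fair predictor moves a fraction of order $\sigma$ of the predictions by an amount of order $\sigma$. Group fairness alone does not protect the individuals concerned.

## 6 Conclusion

In additive noise regression, the noise governs both the attainability and the cost of Equalized Odds. Its small jumps and Gaussian component determine how smooth the features must be. Its third-cumulant measure, together with the spread of the group scores, gives the leading term of the price. Light-tailed features and estimation from finite samples are natural next questions.

## Appendix A. Proof for Theorems

Positive constants $c,C$ may change from line to line. In Sections A.1, A.2 and A.4 we measure $Y$, $M$ and $\widetilde Y$ in units of $\sigma$. Then $Y=M+E$, and the constants $\ell,B,B_j$ are replaced by $\sigma\ell,\sigma B,\sigma^jB_j$. In Sections A.1 and A.2, where $\sigma$ is fixed, we absorb it into the constants, so that $\ell<\theta$.

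### A.1 Proof for Theorem 1

Rescale $A$ so that $Y=A+U+E$. Let $L>0$ be the density of $U+E$, and let $\widetilde Y$ be fair and non-trivial. Choose a Borel set $\mathcal S$ for which

$$g(a,u)=P(\widetilde Y\in\mathcal S\mid A=a,U=u)$$

is not almost everywhere constant. Put $h(y)=P(\widetilde Y\in\mathcal S\mid Y=y)$.

Fairness gives $\mathbb E[g(A,U)\mid A,Y]=h(Y)$. Since $A$ has a positive density, it follows that

$$\iint g(a,u)\,p(u)\,\mathbb E\Phi(a,u+E)\,du\,da=\iint h(a+s)L(s)\Phi(a,s)\,ds\,da \tag{5}$$

whenever $\iint|\Phi(a,s)|L(s)\,ds\,da<\infty$.

**Step 1: $h$ contains a positive frequency.** Suppose that $h$ equals a constant $h_0$ almost everywhere. Apply (5) to $\Phi=\mathbf 1_I(a)e^{i\eta s}$ for bounded intervals $I$, and divide by $\varphi(\eta)\neq0$. Uniqueness of Fourier transforms gives $g=h_0$ almost everywhere, a contradiction.

So $h$ is bounded and non-constant, and its distributional Fourier transform is not supported in $\{0\}$. The support is symmetric because $h$ is real. Hence there is $\chi_0\in C_c^\infty((0,\infty))$ such that the Schwartz function $\chi(y)=\int\chi_0(\xi)e^{i\xi y}d\xi$ satisfies $\int h\chi=1$.

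**Step 2: a test function.** Let $\kappa=|\gamma|(\mathbb R)$. For $u_0\in\mathbb R$ and $\eta_0\ge0$, set

$$F(s)=\int e^{i\eta(s-u_0)}e^{-\kappa(\eta-\eta_0)^2}\varphi(\eta)^{-1}d\eta .$$

This converges absolutely because $|\psi(\eta)|\le\kappa\eta^2/2$. Take $\Phi(a,s)=F(s)\chi(a+s)$ in (5). The right side equals $\mathbb EF(U+E)$. Since $0\le g\le1$, we obtain

$$\sqrt{\frac\pi\kappa}\,\left|\int p(u)\,e^{-(u-u_0)^2/(4\kappa)}e^{i\eta_0u}\,du\right|\le\iint p(u)\,|I(u,v)|\,dv\,du, \tag{6}$$

where

$$I(u,v)=\mathbb E[F(u+E)\chi(v+E)]=\iint e^{i\eta(u-u_0)+i\xi v}e^{-\kappa(\eta-\eta_0)^2}\chi_0(\xi)\,e^{\psi(\eta+\xi)-\psi(\eta)}\,d\eta\,d\xi .$$

**Step 3: a bound on $I$.** By (2), $\psi$ extends holomorphically to $|\operatorname{Im}\eta|<\theta$, and $\psi''$ is bounded there. Fix $\theta'\in(\ell,\theta)$. For $t=\operatorname{Re}\eta$, $|\operatorname{Im}\eta|\le\theta'$ and $\xi\in\operatorname{supp}\chi_0$, we have $|\psi'(\eta+\xi)|\le C(1+|t|)$ and

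$$\operatorname{Re}[\psi(\eta+\xi)-\psi(\eta)]\le\xi\operatorname{Re}\psi'(\eta_0)+C(1+|t-\eta_0|)\le-c\eta_0^\beta+C(1+|t-\eta_0|).$$

The last step uses the exact order and the fact that $\operatorname{supp}\chi_0$ is a compact subset of $(0,\infty)$.

Move the $\eta$-contour to $\operatorname{Im}\eta=\theta'\operatorname{sgn}(u-u_0)$, which the Gaussian factor permits. Then integrate by parts using $(1+v^2)e^{i\xi v}=(1-\partial_\xi^2)e^{i\xi v}$. This gives

$$|I(u,v)|\le C(1+\eta_0)^2e^{-c\eta_0^\beta}\,\frac{e^{-\theta'|u-u_0|}}{1+v^2},$$

with constants that do not depend on $u_0$ or $\eta_0$.

**Step 4: smoothness.** By (T), the right side of (6) is at most $Ce^{-c\eta_0^\beta}p(u_0)$, with a smaller $c$. Complex conjugation extends this bound on the left side to negative $\eta_0$. We also have

$$\int|\eta|^je^{-c|\eta|^\beta}d\eta\le C^{j+1}(j!)^{1/\beta}.$$

By Fourier inversion, $p(u)e^{-(u-u_0)^2/(4\kappa)}$ has a smooth version whose $j$th derivative is bounded by $C^{j+1}(j!)^{1/\beta}p(u_0)$. Thus $p$ has a smooth version $\tilde p$.

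The $j$th derivative of $e^{(u-u_0)^2/(4\kappa)}$ at $u_0$ is at most $C^jj!$. Leibniz's rule now gives $|\tilde p^{(j)}(u_0)|\le C^{j+1}(j!)^{1/\beta}p(u_0)$. Since $p=\tilde p$ almost everywhere, (G$_\beta$) follows by continuity. ∎

### A.2 Proof for Theorem 2

We need two lemmas, which are used again for Theorem 5.

**Lemma 6.** *There is a positive, even, smooth probability density $q_1$ with a finite third absolute moment such that $|q_1^{(j)}|\le q_1$ for all $j$.*

*Proof.* Let $\varrho(w)=2(1+|w|)^{-5}$. Let $\chi$ be an even Schwartz probability density with compactly supported Fourier transform, and put $q_0=\chi*\varrho$. The ratio $\varrho(w-x)/\varrho(w)$ lies between $(1+|x|)^{-5}$ and $(1+|x|)^5$, so $c\varrho\le q_0\le C\varrho$.

Choose a Schwartz function $\phi$ with $\hat\phi=1$ on $\operatorname{supp}\hat\chi$. Then $q_0^{(j)}=\phi'*q_0^{(j-1)}$ and $|\phi'|*q_0\le C_0q_0$ for some $C_0$. By induction, $|q_0^{(j)}|\le C_0^jq_0$. Take $q_1(w)=q_0(w/C_0)/C_0$. ∎

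For $\Lambda>0$, put $q(w)=\Lambda q_1(\Lambda w)$. Then $|q^{(j)}|\le\Lambda^jq$ and $q(w+x)\le e^{\Lambda|x|}q(w)$. Define

$$D_xf(u)=\frac{f(u-x)-f(u)}x,\qquad D_0f=-f'.$$

These operators commute, and $D_xf(u)=-\int_0^1f'(u-tx)\,dt$ for smooth $f$. In all our applications, either $\gamma(\{0\})=0$ or $p_a$ is smooth with integrable derivatives. Set

$$s_a=q+\sum_{n\ge1}s_a^{(n)},\qquad s_a^{(n)}(u,w)=\frac{(-1)^n}{n!}\int\frac{D_{x_1}\cdots D_{x_n}p_a(u)}{p_a(u)}\,D_{x_1}\cdots D_{x_n}q(w)\,\gamma^{\otimes n}(dx). \tag{7}$$

Let $\bar s_a^{(n)}$ be the same expression with every factor, including $\gamma$, replaced by its absolute value.

**Lemma 7.** *Suppose that $\sum_n\bar s_a^{(n)}(u,w)$ is bounded by an integrable function of $w$ alone. Then $\int s_a(u,w)\,dw=1$. Moreover, for every bounded measurable $\Phi$,*

$$\iint p_a(u)s_a(u,w)\,\mathbb E\Phi(u+E,w+E)\,du\,dw=\mathbb E[\Phi(Y,N_0)\mid A=a],$$

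*where $N_0$ has law $q*P_E$ and is independent of $(A,Y)$.*

*Proof.* The hypothesis justifies all interchanges of sums and integrals. The first claim follows from $\int D_xf=0$.

The operator $D_x$ multiplies Fourier transforms by $(e^{itx}-1)/x$. By (2),

$$\int\frac{(e^{i\eta x}-1)(e^{i\xi x}-1)}{x^2}\,\gamma(dx)=\psi(\eta+\xi)-\psi(\eta)-\psi(\xi).$$

Summing the exponential series shows that $p_a(u)s_a(u,w)$ has Fourier transform

$$\hat p_a(\eta)\,\hat q(\xi)\,\frac{\varphi(\eta)\varphi(\xi)}{\varphi(\eta+\xi)}.$$

Adding $E$ to both coordinates multiplies this by $\varphi(\eta+\xi)$. The result is the characteristic function of $(Y,N_0)$ given $A=a$. ∎

*Proof of Theorem 2.* We show that $s_a\ge0$ for small $\Lambda$. Fix $n\geq1$ and put $t=n^{1/\beta}$. If $\beta=0$, put $t=\infty$ and $B=0$, and note that $\gamma(\{0\})=0$.

For the indices with $|x_i|\le1/t$, use the integral form of $D_{x_i}$ and the bound $|p_a^{(j)}|\le(Bt)^jp_a$, which holds for $j\le n$. For the other indices, use the triangle inequality. One application of (T) then gives

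$$|D_{x_1}\cdots D_{x_n}p_a|\le Kp_a\prod_{i=1}^n(B+2)\min(t,|x_i|^{-1})\,e^{\ell|x_i|}.$$

Also, $|D_{x_1}\cdots D_{x_n}q|\le q\prod_i\Lambda e^{\Lambda|x_i|}$. Splitting at $|x|=1$ and using the order of the noise, we get

$$\int\min(t,|x|^{-1})\,e^{\theta|x|}\,|\gamma|(dx)\le Cn .$$

So for $\Lambda\le\theta-\ell$,

$$\bar s_a^{(n)}\le K\frac{(C\Lambda n)^n}{n!}\,q\le K(Ce\Lambda)^nq .$$

For small $\Lambda$, the sum over $n\ge1$ is at most $q$. By Lemma 7, $s_a(u,\cdot)$ is then a probability density.

Draw $W$ from $s_A(M,\cdot)$ and set $\widetilde Y=M-W$. Then $N=Y-\widetilde Y=W+E$. By Lemma 7, $N$ is independent of $(A,Y)$ and has law $q*P_E$. This law is centered and has finite variance. ∎

### A.3 Proof for Theorem 4

Here we use the original units. Let $\mathcal B$ be the set of bounded measurable real functions $b(a,u)$ that are Lipschitz in $u$, uniformly in $a$, and satisfy

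$$\int b(a,u)\,p_a(u)\,P_A(da)=0\qquad\text{for every }u.$$

Write $\langle b\rangle=\mathbb E[b(A,M)\rho_A(M)]$.

**Lemma 8.** *Let $b\in\mathcal B$, let $\widetilde Y$ be fair, and put $W=(M-\widetilde Y)/\sigma$. For every real $\xi$,*

$$\Big|\varphi(\xi)\,\mathbb E[(e^{i\xi W}-1)b(A,M)]+i\sigma\varphi'(\xi)\langle b\rangle\Big|\le C\sigma\big(\sigma+|\xi|\,\mathbb E|W|\big), \tag{8}$$

*where $C$ depends only on $b$ and $B_2$.*

*Proof.* Taylor's formula and (S$_2$) give

$$\|p_a(\cdot-x)-p_a+xp_a'\|_{L^1}\le B_2x^2/2. \tag{9}$$

As $\mathbb EE=0$, the density of $Y$ given $A=a$ is within $B_2\sigma^2/2$ of $p_a$ in $L^1$. Since $b\in\mathcal B$, this yields $\mathbb E\big|\mathbb E[b(A,Y)\mid Y]\big|\le C\sigma^2$.

Fairness gives $\mathbb E[b(A,Y)\mid Y,\widetilde Y]=\mathbb E[b(A,Y)\mid Y]$. Because $W+E=(Y-\widetilde Y)/\sigma$, we conclude that

$$\big|\mathbb E[e^{i\xi(W+E)}b(A,Y)]\big|\le C\sigma^2 .$$

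Split this expectation into two parts. By (9) and $\mathbb E[Ee^{i\xi E}]=-i\varphi'(\xi)$, the first part is

$$\mathbb E[e^{i\xi E}b(A,Y)]=\mathbb E\Big[e^{i\xi E}\int b(A,y)\,p_A(y-\sigma E)\,dy\Big]=i\sigma\varphi'(\xi)\langle b\rangle+O(\sigma^2).$$

The noise is independent of $(A,M,W)$, and $b$ is Lipschitz. So the second part is

$$\mathbb E[(e^{i\xi W}-1)e^{i\xi E}b(A,Y)]=\varphi(\xi)\,\mathbb E[(e^{i\xi W}-1)b(A,M)]+O(\sigma|\xi|\,\mathbb E|W|).$$

Adding the two parts proves (8). ∎

*Proof of Theorem 4.* For $t>0$ define

$$b_\pm^t(a,u)=1-\frac{e^{\mp t\rho_a(u)}\int p_{a'}(u)\,P_A(da')}{\int e^{\mp t\rho_{a'}(u)}p_{a'}(u)\,P_A(da')} .$$

By (S$_2$), the scores are uniformly bounded and Lipschitz, and the functions $\log p_a$ are uniformly Lipschitz. Hence $b^t_\pm\in\mathcal B$. Clearly $b^t_\pm\le1$.

The law of $A$ given $M=u$ is equivalent to $P_A$. As $t\to\infty$, the exponentially tilted means of $\rho_A(u)$ therefore converge to $\underline\rho(u)$ and $\overline\rho(u)$. By dominated convergence,

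$$\langle b_+^t\rangle\to\Gamma_+,\qquad \langle b_-^t\rangle\to-\Gamma_- .$$

In particular, some $b_0\in\mathcal B$ has $\langle b_0\rangle\ne0$.

**Parts 1 and 4.** Apply (8) to $b_0$ at a point where $\varphi'(\xi)\ne0$. For small $\sigma$ it gives $\mathbb E|W|\ge c\sigma$. If also $\varphi(\xi)=0$, it gives $\mathbb E|W|\ge c$. The excess risk is $\sigma^2\mathbb EW^2$, so both claims follow.

**Parts 2 and 3.** Consider a sequence $\sigma\to0$ and fair predictors with $\mathbb EW^2/\sigma\to c_*<\infty$. It suffices to prove that $\tau$ exists and that $c_*\ge\mathcal C$. For $b\in\mathcal B$, put

$$f_\sigma^b(\xi)=\sigma^{-1}\mathbb E[(e^{i\xi W}-1)b(A,M)],\qquad \nu_\sigma^b(dw)=\sigma^{-1}\mathbb E[b(A,M)W^2;\,W\in dw].$$

The measures $\nu_\sigma^b$ are bounded in total variation, and $(f_\sigma^b)''=-\widehat{\nu_\sigma^b}$. Since $\mathbb E|W|\to0$, Equation (8) shows that $f_\sigma^b\to-i\langle b\rangle\varphi'/\varphi$ locally uniformly on $\{\varphi\ne0\}$.

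We have $f_\sigma^b(0)=0$, the second derivatives are uniformly bounded, and the sequence converges at some nonzero point. Hence $(f_\sigma^b)'(0)$ is bounded, and $|f_\sigma^b(\xi)|\le C(1+\xi^2)$. Taking $b=b_0$ gives $|\varphi'/\varphi|\le C(1+\xi^2)$ wherever $\varphi\neq0$. Integrating from $0$ shows that $\varphi$ has no real zero.

It follows that $\widehat{\nu_\sigma^b}\to i\langle b\rangle\psi'''$ as distributions. Any weak* limit point of $\nu_\sigma^{b_0}/\langle b_0\rangle$ in $C_0(\mathbb R)^*$ is therefore a third-cumulant measure $\tau$. By uniqueness of Fourier transforms,

$$\nu_\sigma^b\to\langle b\rangle\,\tau\quad\text{in the weak* sense, for every }b\in\mathcal B. \tag{10}$$

Let $G_\pm\in C_c(\mathbb R)$ be nonnegative with $G_++G_-\le1$. Since $b_\pm^t\le1$,

$$\sigma^{-1}\mathbb EW^2\ge\int G_+\,d\nu_\sigma^{b_+^t}+\int G_-\,d\nu_\sigma^{b_-^t}.$$

Letting $\sigma\to0$ and then $t\to\infty$ gives

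$$c_*\ge\Gamma_+\int G_+\,d\tau-\Gamma_-\int G_-\,d\tau .$$

By the Hahn decomposition, inner regularity and Urysohn's lemma, we can choose $G_\pm$ with disjoint supports and with $\int G_\pm\,d\tau$ arbitrarily close to $\pm\tau^\pm(\mathbb R)$. Thus $c_*\ge\mathcal C$. ∎

### A.4 Proof for Theorem 5

The lower bounds are in Theorem 4. For the upper bounds we work in units of $\sigma$. A predictor $M-W$ then has excess risk $\sigma^2\mathbb EW^2$ in the original units.

**Gaussian noise.** Here $\gamma=\delta_0$, so (G$_1$) gives $\bar s_a^{(n)}\le(\sigma B\Lambda)^nq$. With $\Lambda=1/(2\sigma B)$ we have $0\le s_a\le2q$. The predictor of Section A.2 is then fair, and $\mathbb EW^2=O(\sigma^2)$.

**General noise.** We use (7) with a large $\Lambda$, for which $s_a$ may take negative values. We then restore positivity by a second step that is the same for all groups.

Put $\varepsilon=\sigma^{1/3}$ and $\Lambda=\varepsilon^{-2}$, so that $\sigma\Lambda=\varepsilon$. Take $\sigma$ small, and in particular $\sigma B_1\le\theta/4$. All bounds below are uniform in $a$, $u$ and $\sigma$.

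The score in the present units is $r_a(u)=\sigma\rho_a(\sigma u)$. Define $\underline r$ and $\overline r$ in the same way. These functions are $O(\sigma)$ and have Lipschitz constants $O(\sigma^2)$. By considering rational $u$, we may discard a null set of groups so that $\underline r\le r_a\le\overline r$ everywhere.

For a measure $\nu$, let

$$\|\nu\|_*=\int(1+|x|/\varepsilon)^2\,|\nu|(dx).$$

This norm is submultiplicative under convolution. Call a positive measure *negligible* if it does not depend on $(a,u)$ and has norm $O(\varepsilon^2)$. Such a measure has mass $O(\varepsilon^2)$ and second moment $O(\varepsilon^4)$. Define

$$\lambda(dx)=\mathbf 1_{\{|x|>1/\Lambda\}}\,x^{-1}\gamma(dx),\qquad \omega=\sigma\big(\Lambda\delta_0+e^{\theta|x|/2}|\lambda|\big).$$

For $|x|>1/\Lambda$ we have $(1+|x|/\varepsilon)^2/|x|\le2\Lambda(1+|x|)$. Hence $\|\omega\|_*=O(\varepsilon)$.

**Step 1: the terms with $n\ge2$.** We claim that $\sum_{n\ge2}\bar s_a^{(n)}(u,\cdot)\le q*\zeta_0$ for a negligible $\zeta_0$.

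Let $d_x=e\Lambda\delta_0$ if $|x|\le1/\Lambda$, and $d_x=(\delta_0+\delta_x)/|x|$ otherwise. Applying the short differences first gives

$$|D_{x_1}\cdots D_{x_n}q|\le q*d_{x_1}*\cdots*d_{x_n}.$$

The integral form of $D_x$ and the definition of $\omega$ give

$$|D_{x_1}\cdots D_{x_n}p_a|\le B_n\sigma^np_a\prod_ie^{\sigma B_1|x_i|},\qquad \sigma\int e^{\sigma B_1|x|}\,d_x\,|\gamma|(dx)\le C\omega .$$

Therefore

$$\bar s_a^{(n)}\le\frac{B_nC^n}{n!}\;q*\omega^{*n}. \tag{11}$$

Under (G$_1$) we may take $B_n=B^nn!$, and $\zeta_0=\sum_{n\ge2}(BC)^n\omega^{*n}$ is negligible.

In the logarithmic case, use (11) for $n\le n_0$, where $n_0$ is fixed below. For $n>n_0$, use the integral form for $n_0$ of the differences of $p_a$, and the triangle inequality for the rest. This gives

$$\bar s_a^{(n)}\le\frac{C_{n_0}}{(n-n_0)!}\;q*\omega^{*n_0}*\tilde\omega^{*(n-n_0)},\qquad \tilde\omega=\int\frac{2e^{\theta|x|/2}}{|x|}\,d_x\,|\gamma|(dx).$$

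The logarithmic condition gives $\int(1+|x|)^2\,\tilde\omega(dx)\le C_1\log\Lambda$, with $C_1$ independent of $n_0$. The weight $(1+|x|)^2$ is submultiplicative, and $(1+|x|/\varepsilon)^2\le\Lambda(1+|x|)^2$. Hence

$$\Big\|\sum_{j\ge0}\tilde\omega^{*j}/j!\Big\|_*\le\Lambda^{1+C_1}.$$

The terms with $n>n_0$ thus contribute a measure of norm $O(\varepsilon^{n_0-2-2C_1})$. Choosing $n_0\ge2C_1+4$ proves the claim. Together with (11) for $n=1$, the claim also shows that Lemma 7 applies.

**Step 2: the term with $n=1$.** Taylor's formula gives

$$-D_xp_a(u)/p_a(u)=r_a(u)+O\big(\sigma^2|x|e^{\sigma B_1|x|}\big).$$

In $s_a^{(1)}$, the range $|x|\le1/\Lambda$ contributes $O(\varepsilon)q$. On the remaining range,

$$D_xq(w)\,\gamma(dx)=\big(q(w-x)-q(w)\big)\lambda(dx).$$

The part with $q(w)$ contributes $O(\varepsilon)q$. The part with $q(w-x)$ contributes $r_a(u)\,q*\lambda+O(\sigma)\,q*\omega$. Combining this with Step 1, we obtain

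$$|s_a-q-r_a(u)\,q*\lambda|\le C\varepsilon q+q*\zeta_1,\qquad |s_a-q|\le q*\Omega. \tag{12}$$

Here $\zeta_1$ is negligible, and $\Omega=C\omega+\zeta_1$ satisfies $\|\Omega\|_*=O(\varepsilon)$.

**Step 3: a correction common to all groups.** Let $Z$ be a positive measure of mass at most $\varepsilon$, to be chosen in Step 4. For $v\in\mathbb R$, define

$$J_v=-\underline r(v)\lambda^++\overline r(v)\lambda^-,\qquad c_v=J_v(\mathbb R)+Z(\mathbb R),\qquad R_v=(1-c_v)\delta_0+J_v+Z .$$

The signed measure $R_v$ has total mass $1$. With constants that do not depend on $Z$,

$$|c_v|\le C\varepsilon,\qquad |J_v|\le C\omega,\qquad |J_v-J_u|\le C\sigma|v-u|\,\omega .$$

Let $k_a(u,\cdot)$ be the density of $z=w+x$ under the signed measure $s_a(u,w)\,dw\,R_{u-w}(dx)$. It integrates to $1$, and

$$k_a(u,z)=(1-c_{u-z})\,s_a(u,z)+\int s_a(u,z-x)\,J_{u-z+x}(dx)+\int s_a(u,z-x)\,Z(dx).$$

In the middle integral, the coefficients of $\lambda^\pm$ are evaluated at $u-z+x$.

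Let $\vartheta(dw)=\sigma(1+|w|)q(w)\,dw$. The third moment in Lemma 6 gives $\|\vartheta\|_*=O(\sigma)$. Moreover,

$$(q*\vartheta)(w)\ge\sigma\int_{|x|\le1/\Lambda}q(x)(1+|w-x|)\,q(w-x)\,dx\ge c\,\sigma|w|\,q(w).$$

Using this and (12), we estimate the three terms of $k_a$.

- The first differs from $q+r_a(u)\,q*\lambda$ by at most $C\varepsilon q+q*(\zeta_1+C\varepsilon\Omega)$.
- The second differs from $q*J_u$ by at most $C\,q*(\Omega+\vartheta)*\omega$.
- The third differs from $q*Z$ by at most $q*\Omega*Z$.

The leading jump terms add up to the positive measure

$$H_{a,u}:=r_a(u)\lambda+J_u=\big(r_a(u)-\underline r(u)\big)\lambda^++\big(\overline r(u)-r_a(u)\big)\lambda^- .$$

Hence there is a negligible $\zeta$, independent of $Z$, such that

$$\big|k_a(u,\cdot)-q*(\delta_0+H_{a,u}+Z)\big|\le C\varepsilon q+q*(\zeta+\Omega*Z). \tag{13}$$

**Step 4: positivity.** Choose $Z=\sum_{j\ge0}\zeta*\Omega^{*j}$. For small $\sigma$ this series converges and is negligible, so its mass is at most $\varepsilon$, as required. It satisfies $Z=\zeta+\Omega*Z$. Once $C\varepsilon\le1$, Equation (13) gives

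$$0\le k_a(u,\cdot)\le q*(2\delta_0+H_{a,u}+2Z). \tag{14}$$

Thus $k_a(u,\cdot)$ is a probability density. Draw $W$ from $k_A(M,\cdot)$ and set $\widetilde Y=M-W$.

**Step 5: exact fairness.** Let $\Phi_1,\Phi_2$ be bounded and measurable. Put $\Phi_3(v)=\int\Phi_2(v-x)\,R_v(dx)$. This function is bounded and does not depend on $a$. By the definition of $k_a$ and Lemma 7,

$$\begin{aligned}\mathbb E[\Phi_1(Y)\Phi_2(\widetilde Y)\mid A=a]&=\iint p_a(u)s_a(u,w)\,\mathbb E\Phi_1(u+E)\,\Phi_3(u-w)\,du\,dw\\&=\mathbb E[\Phi_1(Y)\Phi_3(Y-N_0)\mid A=a].\end{aligned}$$

So $\mathbb E[\Phi_2(\widetilde Y)\mid A,Y]$ is a function of $Y$ alone, and $\widetilde Y$ is fair.

**Step 6: the risk.** The density $q$ is even and has second moment $O(\Lambda^{-2})=O(\varepsilon^4)$. The measure $H_{a,u}$ has mass $O(\varepsilon)$, and $\int x^2\lambda^\pm(dx)\le\tau^\pm(\mathbb R)$. By (14),

$$\int z^2k_a(u,z)\,dz\le\big(r_a(u)-\underline r(u)\big)\tau^+(\mathbb R)+\big(\overline r(u)-r_a(u)\big)\tau^-(\mathbb R)+O(\varepsilon^4).$$

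Averaging over $(A,M)$ gives $\mathbb EW^2\le\mathcal C\sigma+O(\sigma^{4/3})$. In the original units, the excess risk is at most $\mathcal C\sigma^3+O(\sigma^{10/3})$. ∎
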